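# Effective sparseness limits the stable recall of dense patterns in pseudo-inverse attractor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ graded neurons with minimal-norm (pseudo-inverse) weights holds up to $N$ dense patterns as fixed points, but their stability depends on the activation function. We ask how much the best activation function can achieve for a given distribution of firing rates. We consider large networks, independent rates whose density is positive on an interval, and smooth increasing activation functions, with finite fourth moments for rates and voltages. We prove that the stable load cannot exceed $1-f_{\rm eff}$. Here the *effective sparseness* $f_{\rm eff}$ is the squared Hellinger affinity between the rate distribution and its zero-bias transform. In particular, Gaussian patterns are stable at no positive load. More generally, the load $\alpha$ and the local recall rate $\kappa$ obey

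$$\arcsin\sqrt{\alpha}+\arcsin\sqrt{\kappa}+\arcsin\sqrt{f_{\rm eff}}\le \pi/2,$$

and this inequality cannot be improved. Conversely, every such distribution of positive rates can be stored stably at some positive load. Explicit activation functions come within 8% of the load bound for uniform rates, and the bound is attained up to a constant factor for log-normal rates of any variability.

**Significance statement.** Memories recalled by a neural circuit must be stable against small perturbations. For a standard model of memory storage, we show that the distribution of firing rates sets a limit on stable recall that no tuning of the neurons' response curve can overcome. The limit gives a quantitative meaning to the idea that dense activity can be "sparse-like".

attractor networks | dynamical stability | activation functions | Stein's method | random matrices

---

An attractor network recalls a memory by relaxing to a stable fixed point [1]. Capacity calculations in the style of Gardner count the fixed points that can be embedded, but leave their stability open [2, 3]. The pseudo-inverse rule embeds up to one pattern per neuron, and for binary patterns it also gives reliable recall [4, 5]. Cohen and Lengyel [6] recently found that dense graded patterns behave differently: they lose stability well before they cease to be fixed points. For log-normal patterns and a three-parameter family of activation functions, they found that stability favors nearly linear neurons and highly variable, "sparse-like" patterns. Their theory approximates the Jacobian by a Gaussian ensemble, whose spectrum was derived in [7] under a no-outlier conjecture. Other work has examined the role of the activation function for binary patterns [8, 9], or has optimized the weights for graded patterns numerically [10].

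These findings leave open whether the advantage of sparse-like patterns belongs to the patterns or to the chosen family of neurons. Here we fix the rate distribution and let the activation function vary freely. We obtain a bound on load and recall speed that depends on a single statistic of the distribution, and we construct activation functions that approach it. The proofs concern the actual Jacobian and use no Gaussian approximation.

## Network model and recall rate

We use the model of [6], with time measured in units of the neural time constant:

$$\dot{\mathbf r}=-\mathbf r+h(W\mathbf r).\tag{1}$$

The patterns $\mathbf r^1,\dots,\mathbf r^P$ are the columns of $R\in\mathbb R^{N\times P}$, and $P/N\to\alpha\in(0,1)$. We write $\langle\cdot\rangle$ for averages over a single rate, and "w.h.p." for probability tending to one. Two assumptions hold throughout. Neither $p$ nor $h$ depends on $N$.

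**(A1)** The entries of $R$ are i.i.d., with positive mean and finite fourth moment. Their density $p$ is positive on an open interval $\mathcal I$, possibly unbounded, and zero elsewhere.

**(A2)** The function $h$ maps an interval of voltages onto $\mathcal I$, and is $C^1$ there with positive derivative. Its inverse $\psi$ satisfies $\langle\psi^4\rangle<\infty$.

The *gain* at rate $r$ is $d(r)=1/\psi'(r)$. Let $V=\psi(R)$ entrywise, and let $\Pi=RR^\dagger$. The minimal-norm weights with and without self-couplings are [6]

$$W=VR^\dagger,\qquad W^0=W-\Gamma(I-\Pi),\qquad \Gamma=\operatorname{diag}\!\Big(\frac{W_{ii}}{1-\Pi_{ii}}\Big).\tag{2}$$

As in the stability theory of [6], we use $W$ unless stated otherwise. The Jacobian and the *recall rate* of memory $\mu$ are

$$J_\mu=-I+D_\mu W,\qquad \kappa_\mu=-\max\operatorname{Re}\operatorname{spec}J_\mu,\tag{3}$$

where $D_\mu=\operatorname{diag}d(\mathbf r^\mu)$. The memory is *stable* if $\kappa_\mu>0$. We define $\alpha_{\rm S}^*(p)$ as the supremum of the loads at which some activation function makes all memories stable w.h.p. It is zero if there is no such load.

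Rescaling rates or voltages leaves $J_\mu$ unchanged. We may therefore take $r$ to have unit variance and unit covariance with $\psi$, and write

$$r=\langle r\rangle+x,\qquad \psi=m\langle r\rangle+x+y(x),\qquad \langle y\rangle=\langle xy\rangle=0,\qquad \gamma^2=\langle y^2\rangle.\tag{4}$$

If $\psi$ is affine, then $J_\mu(\mathbf r^\mu-\mathbf r^\nu)=0$ for all $\nu$, so no memory is stable. Otherwise $\gamma>0$.

## Effective sparseness of dense patterns

The zero-bias transform [11] of $p$ is the probability density

$$p^*(r)=\frac1{\operatorname{Var}r}\int_r^\infty (r'-\langle r\rangle)\,p(r')\,dr'.$$

It is positive exactly on $\mathcal I$. For increasing $C^1$ functions $F$, Tonelli's theorem gives

$$\operatorname{Cov}(r,F)=\operatorname{Var}r\int p^*F'.\tag{5}$$

In the normalization of Eq. 4, this says that $\int p^*/d=1$. We define

$$f_{\rm eff}=\Big(\int\sqrt{p\,p^*}\Big)^2=\frac{\langle\sqrt\tau\rangle^2}{\langle\tau\rangle},\tag{6}$$

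where $\tau=\operatorname{Var}(r)\,p^*/p$ is the Stein kernel. The second expression is the Treves–Rolls sparseness [12], applied to $\sqrt\tau$ instead of the rate.

The effective sparseness lies in $(0,1]$ and is unchanged by shifting or scaling the rates. It equals one exactly when $p=p^*$, which characterizes the Gaussian [11]. It is small for sparse-like patterns. Indeed, suppose all but a fraction $f$ of the rates lie in a window of $\ell$ standard deviations. Since $p^*\le1/2$ in standard units, Cauchy–Schwarz gives $\sqrt{f_{\rm eff}}\le\sqrt f+\sqrt{\ell/2}$.

Two lower bounds are proved in Methods 7:

$$f_{\rm eff}\ge e^{-2\mathcal D},\qquad\text{and for log-normal rates}\qquad f_{\rm eff}\ge\frac{\ln(1+{\rm CV}^2)}{{\rm CV}^2\,(1+{\rm CV}^2)^{1/12}}.\tag{7}$$

Here $\mathcal D$ is the relative entropy of $p$ with respect to the Gaussian of the same mean and variance, and CV is the coefficient of variation.

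To see why Eq. 6 is relevant, consider the approximate bulk eigenvalue of [6] at vanishing load. By Eq. 5 it equals $-1+(\int pd)(\int p^*/d)$. Cauchy–Schwarz shows that this is at least $-1+f_{\rm eff}$, whatever the gain. The next theorem is a rigorous counterpart at every load.

## Limits of stability for any activation function

For $\alpha<1-f$, put

$$\kappa^*(\alpha,f)=\Big(\sqrt{(1-\alpha)(1-f)}-\sqrt{\alpha f}\Big)^2.\tag{8}$$

The condition $\kappa\le\kappa^*(\alpha,f)$ is equivalent to $\arcsin\sqrt\alpha+\arcsin\sqrt\kappa+\arcsin\sqrt f\le\pi/2$.

**Theorem 1.** *Assume (A1) and (A2), let $\psi$ be non-affine, and fix $\mu$.*

*(a) Suppose that $\alpha\ge1-f_{\rm eff}$, or that the gain is unbounded on $\mathcal I$. Then for some $c>0$, w.h.p. $J_\mu$ has at least $cN$ eigenvalues with real part above $c$.*

*(b) If $\alpha<1-f_{\rm eff}$, then for every $\varepsilon>0$, w.h.p. $\kappa_\mu\le\kappa^*(\alpha,f_{\rm eff})+\varepsilon$.*

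*For bounded gain, both statements also hold with the weights $W^0$, with $\kappa^*/(1-\alpha)$ in place of $\kappa^*$.*

Because the patterns are exchangeable, the fraction of stable memories in case (a) tends to zero. In particular,

$$\alpha_{\rm S}^*(p)\le1-f_{\rm eff}\le1-e^{-2\mathcal D}.\tag{9}$$

| Rate distribution | $f_{\rm eff}$ | Upper bound on the stable load |
|---|---|---|
| Gaussian | $1$ | $0$ |
| Uniform | $3\pi^2/32$ | $0.075$ |
| Exponential | $\pi/4$ | $0.215$ |
| Log-normal, ${\rm CV}=\frac14,\frac12,1,2$ | Eq. 7 | $0.035,\ 0.124,\ 0.346,\ 0.649$ |

Part (a) also settles the supralinear regime of [6] for the weights $W$. With log-normal rates, any exponent above one has unbounded gain, so the stable load is zero at every threshold and smoothness. This concerns the limit $N\to\infty$ and does not preclude stability in small simulated networks.

The proof has three steps. The traces of powers of $D_\mu W$ agree asymptotically with those of the symmetric matrix $\Pi D_\mu\Pi$ (Methods 2). Eq. 5 bounds the right edge of that symmetric spectrum from below (Methods 3). Finally, analytic continuation forces a positive fraction of the complex eigenvalues to reach that edge (Methods 4).

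The resulting edge, $1-\kappa^*$, is that of Wachter's law [13] for two random projections of relative ranks $\alpha$ and $f_{\rm eff}$. A dense pattern therefore does no better than a projection network in which a fraction $f_{\rm eff}$ of the neurons have unit gain and the rest have none.

## Near-optimal activation functions

The tradeoff in Theorem 1 is the best possible one between its three quantities.

**Theorem 2.** *Let $\alpha,f>0$ with $\alpha<1-f$, and let $0\le\kappa<\kappa^*(\alpha,f)$. There exist $p$ and $h$ satisfying (A1) and (A2), with bounded positive rates and bounded gain, such that $f_{\rm eff}\ge f$ and w.h.p. $\kappa_\mu>\kappa$ for all $\mu$.*

The distributions used for this are truncated Gaussians with fine ripples (Methods 6). For a prescribed distribution we use nearly linear neurons, and the following criterion reduces their design to one-dimensional integrals.

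**Proposition 3.** *Assume (A1), with $r$ of unit variance. Let $y(x)$ be $C^1$, with $\langle y\rangle=\langle xy\rangle=0$ and $\langle y^4\rangle<\infty$. Put $\gamma^2=\langle y^2\rangle$ and $\Delta_0=1+y'-\gamma^2/4$. Suppose that $\inf\Delta_0>0$ and*

$$\Big\langle\frac{(x+y/2)^2}{\Delta_0}\Big\rangle<1,\qquad \alpha<1-\Big(1+\frac{\gamma^2}4\Big)\Big\langle\frac1{\Delta_0}\Big\rangle.\tag{10}$$

*Then for every sufficiently small fixed $\epsilon>0$, the activation function with inverse $\psi=r+\epsilon\,(y-2\langle r\rangle)$ makes all memories stable w.h.p.*

**Theorem 4.** *Assume (A1).*

*(a) If $\mathcal I\subset(0,\infty)$, then $\alpha_{\rm S}^*>0$.*

*(b) For uniform rates, $0.069<\alpha_{\rm S}^*<0.075$.*

*(c) For log-normal rates, $\alpha_{\rm S}^*\ge c\,(1-f_{\rm eff})$ with a constant $c>0$ independent of CV. As ${\rm CV}\to0$,*

$$\big(\tfrac9{20}-o(1)\big)\,{\rm CV}^2\le\alpha_{\rm S}^*\le\big(\tfrac9{16}+o(1)\big)\,{\rm CV}^2.$$

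*As ${\rm CV}\to\infty$, $\alpha_{\rm S}^*\to1$, and convex activation functions suffice for this.*

## Discussion

The benefit of sparse-like patterns found in [6] is a property of the patterns. It survives optimization over all activation functions satisfying (A2). For log-normal rates, the best stable load grows from order ${\rm CV}^2$ to the full storage capacity. The underlying resource is non-Gaussianity, since a Gaussian distribution supports no stable load however large its CV.

The closest conceptual precedent we know is independent component analysis. There too, Stein's identity makes the stability condition degenerate for Gaussian sources, whatever the nonlinearity [14]. Here the number of stored directions is extensive, and the degeneracy becomes a quantitative tradeoff between load and speed.

The results have several limits:

- For a given non-Gaussian distribution, we bracket $\alpha_{\rm S}^*(p)$ but do not determine it exactly.
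- The constructions allow self-couplings, and they establish local stability only.
- The interval assumption excludes binary patterns, for which an activation function can place its steep part where no stored rate lies.
- Fine structure in a density lowers $f_{\rm eff}$, so estimating it from recordings requires a smoothness assumption.
- The bounds apply to minimal-norm weights and do not constrain other learning rules.

## Materials and methods

We abbreviate $f=f_{\rm eff}$ in Methods 3. Positive constants $c,C$ do not depend on $N$.

### 1. Matrix estimates

Let $X$ and $Y$ be the $N\times P$ matrices of the variables $x$ and $y$ in Eq. 4. We use two published results.

*Bai–Yin* [15]. If an $N\times P$ matrix has i.i.d. centered entries with variance $s^2$ and finite fourth moment, then its extreme singular values, divided by $\sqrt N$, converge in probability to $s(1\pm\sqrt\alpha)$.

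*Hanson–Wright* [16]. If $\mathbf g$ has independent, centered, uniformly sub-Gaussian entries, then

$$\Pr\big(|\mathbf g^{\sf T}B\mathbf g-\mathbb E\,\mathbf g^{\sf T}B\mathbf g|>t\big)\le2\exp\big(-c\min\{t^2/\|B\|_{\rm F}^2,\ t/\|B\|\}\big).$$

For symmetric $B$, polarization extends this to $\mathbf g^{\sf T}B\mathbf g'$ when the pairs $(g_j,g_j')$ are independent.

The vector $\xi=(x,y/\gamma)^{\sf T}$ is centered and has identity covariance. Truncating, centering and whitening it gives a bounded vector with the same properties, within any $\eta>0$ of $\xi$ in $L^2$. By Bai–Yin, this changes $X$ and $Y$ by at most $C\eta\sqrt N$ in norm w.h.p. We call this step *truncation*.

The next lemma is proved in Appendix A.

**Lemma 1.** *Fix $\xi_0\in\mathbb R^2$, and let $Z_i=[\xi_0,\xi(r_i^1),\dots,\xi(r_i^P)]\in\mathbb R^{2\times(P+1)}$. Let $Q(r)$ be a bounded symmetric $2\times2$ matrix with $I+Q(r)\succeq\delta_0I$, where $0<\delta_0\le1$. Put $\tilde Q=Q(I+Q)^{-1}$ and $U=[\xi_0,\xi(r)]$. If*

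$$\langle\operatorname{tr}\tilde Q\rangle>\alpha\qquad\text{and}\qquad\langle U^{\sf T}\tilde QU\rangle\succ0,$$

*then w.h.p. $\sum_iZ_i^{\sf T}Q(r_i^\mu)Z_i\succeq cNI$ for all $\mu$ simultaneously.*

Write $R=\tilde XT$ and $V=\tilde YT$, where

$$\tilde X=[\mathbf 1,X],\qquad\tilde Y=[m\mathbf 1,X+Y],\qquad T=\begin{pmatrix}\langle r\rangle\mathbf 1^{\sf T}\\ I_P\end{pmatrix}.$$

Apply Lemma 1 with $\xi_0=(1,0)^{\sf T}$ and $Q=\operatorname{diag}(q,0)$ for a large constant $q$. This gives $\tilde X^{\sf T}\tilde X\succeq cNI$. Since $\|\tilde Y\|\le C\sqrt N$, we have $\|V\mathbf a\|\le C\|R\mathbf a\|$ for all $\mathbf a$. Hence $\|W\|\le C$ w.h.p.

### 2. Reduction to a symmetric matrix

In this subsection and the next, $d$ is any bounded, positive, continuous function on $\mathcal I$, not necessarily the gain. We put $D=\operatorname{diag}d(\mathbf r^\mu)$.

**Lemma 2.** *The spectral law of $\Pi D\Pi$ converges in probability to a law $\nu_d$. For each $j$, $N^{-1}\operatorname{tr}(DW)^j$ converges in probability to the $j$th moment of $\nu_d$, whatever $y$ and $m$ are. For large real $z$, the function $G(z)=\int\frac{\nu_d(dt)}{z-t}-\frac{1-\alpha}z$ satisfies*

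$$G=\Big\langle\frac1{w-d}\Big\rangle,\qquad w=z+\frac{1-\alpha}{G}.\tag{11}$$

Eq. 11 is the known equation for a free compression [17]. We derive it by the leave-one-out method [18], which also shows that $y$ drops out.

*Proof.* Delete column $\mu$ from $X$ and $Y$ to get $X'$ and $Y'$, and put $W'=(X'+Y')X'^\dagger$. The matrices $W$ and $W'$ agree on $\{R\mathbf a:a_\mu=0,\ \mathbf 1^{\sf T}\mathbf a=0\}$, and both vanish on the orthogonal complement of the range of $\tilde X$. Their difference thus has rank at most three and bounded norm. We may therefore replace $W$ by $W'$, which is independent of $D$.

Let $\mathbf x_i,\mathbf y_i$ be the rows of $X',Y'$, written as columns. Define

$$\mathbf b_i=(z-d_i)\mathbf x_i-d_i\mathbf y_i,\qquad M=\sum_i\mathbf x_i\mathbf b_i^{\sf T},\qquad M_i=M-\mathbf x_i\mathbf b_i^{\sf T}.$$

Then

$$P-1=\sum_i\mathbf b_i^{\sf T}M^{-1}\mathbf x_i,\qquad\operatorname{tr}(z-DW')^{-1}=\frac{N-P+1}z+\sum_i\mathbf x_i^{\sf T}M^{-1}\mathbf x_i.\tag{12}$$

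Fix a large real $z$. By Bai–Yin, the symmetric part of $M$ is at least $cNI$ w.h.p., and so is that of $M_i$ for any fixed $i$. Hence all summands in Eq. 12 are uniformly bounded. Also, $g=\operatorname{tr}M^{-1}$ lies in $(0,C]$, and $\operatorname{tr}M_i^{-1}=g+O(1/N)$.

Given $M_i$ and $d_i$, the forms $\mathbf b_i^{\sf T}M_i^{-1}\mathbf x_i$ and $\mathbf x_i^{\sf T}M_i^{-1}\mathbf x_i$ have variance $O(\|M_i^{-1}\|_{\rm F}^2)=O(1/N)$. Because $\langle xy\rangle=0$, their means are $(z-d_i)\operatorname{tr}M_i^{-1}$ and $\operatorname{tr}M_i^{-1}$. Substitute

$$M^{-1}\mathbf x_i=\frac{M_i^{-1}\mathbf x_i}{1+\mathbf b_i^{\sf T}M_i^{-1}\mathbf x_i}$$

into Eq. 12 and average over the exchangeable rows. In probability,

$$\alpha=\Big\langle\frac{(z-d)g}{1+(z-d)g}\Big\rangle+o(1),\qquad\frac1N\operatorname{tr}(z-DW')^{-1}=\frac{1-\alpha}z+\Big\langle\frac g{1+(z-d)g}\Big\rangle+o(1).$$

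The first average is strictly increasing in $g>0$, so $g$ converges. Setting $w=z+1/g$ gives Eq. 11.

The limit involves neither $y$ nor $m$. The case $y=0$, $m=1$ is $W=\Pi$, and $D\Pi$ has the eigenvalues of $\Pi D\Pi$. All norms are bounded, so convergence for large real $z$ implies convergence of moments. ∎

### 3. The edge of the symmetric spectrum

**Lemma 3.** *Let $\lambda_d$ be the right end of the support of $\nu_d$, and let $d_+=\sup_{\mathcal I}d$. Then $\lambda_d\ge\alpha d_+$. Suppose also that $\beta=\int p^*/d$ is finite.*

- *If $\alpha<1-f$, then $\beta\lambda_d\ge1-\kappa^*(\alpha,f)$.*
- *If $\alpha\ge1-f$ and $d$ is not constant, then $\beta\lambda_d>1$.*

*Proof.* The function $G$ is the Cauchy transform of the positive measure $\nu_d-(1-\alpha)\delta_0$, where $\delta_0$ denotes the point mass at zero. It is therefore positive and decreasing on $(\lambda_d,\infty)$. On this interval $w(z)=z+(1-\alpha)/G(z)$ is analytic, with $w'>1$.

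Suppose $w(z_1)=d_+$ for some $z_1>\lambda_d$. Then $G\circ w^{-1}$ continues $w\mapsto\langle(w-d)^{-1}\rangle$ analytically across $d_+$, with real values on the real axis. Stieltjes inversion then puts $d_+$ outside the support of the law of $d(r)$. This is impossible, because $d$ is continuous and $p>0$ on $\mathcal I$. Thus $w>d_+$, and Eq. 11 holds, for all $z>\lambda_d$.

For such $z$, put $u=\langle d/(w-d)\rangle=wG-1>0$. Eq. 11 becomes

$$z=w\,\frac{u+\alpha}{1+u},$$

which gives $z\ge\alpha d_+$. By Cauchy–Schwarz,

$$(\beta w-1)\,u=\int p^*\,\frac{w-d}{d}\ \int p\,\frac d{w-d}\ \ge f.$$

Combining the last two displays,

$$\beta z\ge\Big(1+\frac fu\Big)\frac{u+\alpha}{1+u}=1+\frac{\alpha f}u-\frac{(1-\alpha)(1-f)}{1+u}.\tag{13}$$

If $\alpha<1-f$, the right side has minimum $1-\kappa^*$, attained at $u=\sqrt{\alpha f/\kappa^*}$.

If $\alpha\ge1-f$, the right side exceeds one for every $u$, and it diverges as $u\to0$. We also have $\beta z\ge\beta d_+(u+\alpha)/(1+u)$. This tends to $\beta d_+$ as $u\to\infty$, and $\beta d_+>1$ for nonconstant $d$. The larger of the two bounds therefore has infimum above one. Letting $z\downarrow\lambda_d$ finishes the proof. ∎

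### 4. From the edge to unstable modes

Traces of powers do not determine a limiting complex spectrum, but they do force it to extend far enough to the right.

**Lemma 4.** *Let $\nu$ be a probability law on $\mathbb R$ with $\nu((z_0,\infty))>0$. Let $\Omega$ be a nonempty open subset of $\{\operatorname{Re}z>z_0,\ \operatorname{Im}z>0\}$. Suppose that real $N\times N$ random matrices $A_N$ have no eigenvalue in $\Omega$ w.h.p., and that*

$$N^{-1}\operatorname{tr}(z-A_N)^{-1}\to\int\frac{\nu(dt)}{z-t}$$

*in probability for each $z\in\Omega$. Then for some $c>0$, w.h.p. at least $cN$ eigenvalues have real part above $z_0$.*

*Proof.* Suppose not. We can then select a sequence of realizations with no eigenvalue in $\Omega$, along which the convergence holds on a countable dense subset of $\Omega$ and the fraction of eigenvalues with real part above $z_0$ tends to zero.

Drop those eigenvalues from the normalized trace. This changes its value at each point of $\Omega$ by $o(1)$. What remains is analytic on $\operatorname{Re}z>z_0$, real on the real axis, and bounded by $1/(\operatorname{Re}z-z_0)$. By Montel's theorem, a subsequence converges to a function with the same properties. This function equals the Cauchy transform of $\nu$ on $\Omega$, and hence on the whole upper part of the half-plane. Stieltjes inversion gives $\nu((z_0,\infty))=0$, a contradiction. ∎

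*Proof of Theorem 1 for $W$ and bounded gain.* Take $d$ to be the gain, so that $\beta=1$ and $d$ is not constant. By Lemma 2, Lemma 4 applies to $D_\mu W$ for any $z_0<\lambda_d$, with $\Omega$ a distant disc. Lemma 3 then gives (a) and (b). The remaining cases are proved in Appendix B. ∎

### 5. A sufficient condition for stability

**Lemma 5.** *Let $\psi$ be non-affine with bounded gain, and let $0\le\kappa<1$ and $t>0$. Put*

$$a=\frac{1-\kappa-d}t,\qquad b=\frac d{2t},\qquad\Delta=1+a-\gamma^2b^2,\qquad\zeta=\begin{pmatrix}1-(1-m)b\\ x+by\end{pmatrix}.$$

*Suppose that*

$$\inf\Delta>0,\qquad\Big\langle\frac{1+\gamma^2b^2}\Delta\Big\rangle<1-\alpha,\qquad\Big\langle\frac{\zeta\zeta^{\sf T}}\Delta\Big\rangle\prec I_2.\tag{14}$$

*Then w.h.p. $\kappa_\mu>\kappa$ for all $\mu$.*

*Proof.* In Lemma 1 take

$$\xi_0=\begin{pmatrix}1\\ (m-1)/\gamma\end{pmatrix},\qquad Q=\begin{pmatrix}a&-\gamma b\\ -\gamma b&0\end{pmatrix}.$$

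The matrix $I+Q$ is bounded, has determinant $\Delta$, and has lower diagonal entry one. It is therefore uniformly positive definite. Inverting it gives

$$\tilde Q=\begin{pmatrix}1\\0\end{pmatrix}\begin{pmatrix}1\\0\end{pmatrix}^{\!\sf T}-\frac1\Delta\begin{pmatrix}1\\ \gamma b\end{pmatrix}\begin{pmatrix}1\\ \gamma b\end{pmatrix}^{\!\sf T}.$$

Thus $\operatorname{tr}\tilde Q=1-(1+\gamma^2b^2)/\Delta$ and $\langle U^{\sf T}\tilde QU\rangle=I_2-\langle\zeta\zeta^{\sf T}/\Delta\rangle$. So Eq. 14 supplies the hypotheses of Lemma 1.

For $\mathbf a\in\mathbb R^P$, the vector $Z_iT\mathbf a$ has entries $(R\mathbf a)_i$ and $((V-R)\mathbf a)_i/\gamma$. Hence w.h.p., for all $\mu$ and all $\mathbf a\ne0$,

$$(R\mathbf a)^{\sf T}\big((1-\kappa)R-D_\mu V\big)\mathbf a=t\sum_i(Z_iT\mathbf a)^{\sf T}Q(r_i^\mu)(Z_iT\mathbf a)>0.$$

A nonzero eigenvalue $\lambda$ of $D_\mu W$ satisfies $R^{\sf T}D_\mu V\mathbf a=\lambda R^{\sf T}R\mathbf a$ for some complex $\mathbf a\ne0$. Multiplying by $\mathbf a^*$ and taking real parts gives $\operatorname{Re}\lambda<1-\kappa$. Zero eigenvalues satisfy the same inequality. ∎

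*Proof of Proposition 3.* Apply Lemma 5 with $\epsilon y$ in place of $y$, and with $m=1-2\epsilon$, $t=\epsilon$ and $\kappa=0$. Since $y'>-1$, the gain $d=1/(1+\epsilon y')$ is at most $1/(1-\epsilon)$. In terms of the original $y$ and $\gamma$,

$$\Delta=1+y'd-\gamma^2d^2/4,\qquad\zeta=(1-d,\ x+dy/2)^{\sf T}.$$

Because $\Delta$ increases with $y'$, we have $\inf\Delta\to\inf\Delta_0>0$ as $\epsilon\to0$. Also $d\to1$ pointwise. By dominated convergence, Eq. 10 implies Eq. 14 for small $\epsilon$. ∎

### 6. Sharpness of the tradeoff

*Proof of Theorem 2.* Choose $\rho>0$ with $f<\rho^2<1-\alpha$ and $\kappa<\kappa^*(\alpha,\rho^2)$. Choose a positive, continuous, 1-periodic function $q$ with $\int_0^1q=1$ and $\int_0^1\sqrt q=\rho$. Let $u$ minimize the right side of Eq. 13 with $\rho^2$ in place of $f$, and set $w=1+\rho^2/u$.

Let $\varphi$ be the standard Gaussian density. Take $r=2L+s$, where $s$ has density proportional to $\varphi(s)q(Ls)$ on $(-L,L)$. Define

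$$\psi'=\frac{1+(\rho/u)\sqrt{q(Ls)}}{w},$$

and choose the additive constant in $\psi$ so that $m=1$.

As $L\to\infty$, the pair $(s,Ls\bmod1)$ converges in law to a standard Gaussian and an independent phase of density $q$. All moments of $s$ stay bounded. It follows that $p^*\to\varphi$ pointwise in $s$, and hence in $L^1$. Therefore $f_{\rm eff}\to\rho^2>f$.

The period average of $\psi'$ is one, so $\psi-r$ is constant up to $O(1/L)$. The rescalings in Eq. 4 thus tend to one, and $\gamma\to0$. Take $t=w-1+\kappa$ in Lemma 5. Then $\Delta$ differs uniformly by $o(1)$ from $(w-d)/t$, which is bounded away from zero and depends only on the phase. The two averages in Eq. 14 converge to $\theta$ and $\theta I_2$, where

$$\theta=\frac tw\int_0^1q\Big(1+\frac u{\rho\sqrt q}\Big)=\Big(1-\frac{1-\kappa}w\Big)(1+u).$$

The inequality $\theta<1-\alpha$ is equivalent to $1-\kappa>w(u+\alpha)/(1+u)=1-\kappa^*(\alpha,\rho^2)$, which holds. Any sufficiently large fixed $L$ therefore works. ∎

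### 7. Specific rate distributions

**The entropy bound.** Use standard units, so that $\langle\tau\rangle=1$. For absolutely continuous $F\in L^2$, the weighted Poincaré inequality states that $\operatorname{Var}F\le\langle\tau F'^2\rangle$ [19, Theorem 6]. Taking $F'=(\tau+\eta)^{-1/2}$ gives $\operatorname{Var}F\le1$. Since the Gaussian maximizes the differential entropy $H$ at fixed variance,

$$H(x)-\tfrac12\langle\ln(\tau+\eta)\rangle=H(F(x))\le\tfrac12\ln(2\pi e).$$

Jensen's inequality gives $\langle\sqrt{\tau+\eta}\rangle\ge e^{-\mathcal D}$. Letting $\eta\to0$ proves the first bound in Eq. 7.

**Exponential rates.** At unit mean, $\tau=r$. Hence $f_{\rm eff}=\langle\sqrt r\rangle^2=\pi/4$.

**Positive rates: Theorem 4(a).** For a function $F$, write $F^\perp=F-\langle F\rangle-\langle xF\rangle x$. Let $F'$ be continuous, with compact support inside the range of $x$, and take $y=\eta F^\perp$. By Eq. 5, the margin in the first condition of Eq. 10 and the load allowed by the second are, respectively,

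$$\eta\int(x^2p-p^*)F'+O(\eta^2)\qquad\text{and}\qquad\eta\int(p-p^*)F'+O(\eta^2).$$

It suffices to make both integrals positive. If this is impossible, the attainable pairs form a subspace of $\mathbb R^2$ that misses the open positive quadrant. Some nonzero nonnegative vector is orthogonal to that subspace. Thus $p^*=(1-b+bx^2)p$ almost everywhere, for some $b\in[0,1]$.

Since $(p^*)'=-xp$, the function $p^*$ then solves a homogeneous linear differential equation whose coefficient is locally bounded on $x<0$. It vanishes at the finite left end of the support, and so vanishes on all of $x<0$. This contradicts its positivity inside the support. ∎

**Uniform rates: Theorem 4(b).** Let $x=\sqrt3\,v$, with $v$ uniform on $(-1,1)$. Then $\tau=\frac32(1-v^2)$ and $f_{\rm eff}=3\pi^2/32$, which gives the upper bound.

Take $x+y=\frac8{\sqrt3\,\pi}\arcsin v$. Then $\langle y\rangle=\langle xy\rangle=0$ and $\gamma^2=\frac{13}3-\frac{128}{3\pi^2}<0.0103$. The function $\omega=1/(1+y')=\frac{3\pi}8\sqrt{1-v^2}$ satisfies

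$$\omega<1.18,\qquad\langle\omega\rangle=\frac{3\pi^2}{32},\qquad\langle x^2\omega\rangle=\frac{9\pi^2}{128},\qquad0<\frac1{\Delta_0}\le1.0032\,\omega.$$

The first average in Eq. 10 is at most $1.0032\,\big(\sqrt{9\pi^2/128}+\frac12\sqrt{1.18\,\gamma^2}\big)^2<0.8$. The allowed load is at least $1-1.0026\times1.0032\times3\pi^2/32>0.069$. ∎

**Log-normal rates: Theorem 4(c).** Write $r=e^{sg-s^2/2}$, with $g$ standard Gaussian. Then ${\rm CV}^2=e^{s^2}-1$ and $x=(r-1)/{\rm CV}$. With $\Phi$ the Gaussian distribution function, $p^*=(\Phi(g)-\Phi(g-s))/{\rm CV}^2$. Changing variables to $v=g-s$ gives

$$f_{\rm eff}=\frac{s^2}{e^{s^2}-1}\Big(\int\sqrt{\varphi\,\varphi_s}\Big)^2,\qquad\varphi_s(v)=\int_0^1\varphi(v+ts)\,dt.$$

Two applications of Jensen's inequality give $\int\sqrt{\varphi\varphi_s}\ge\int_0^1e^{-t^2s^2/8}dt\ge e^{-s^2/24}$. This proves the second bound in Eq. 7.

*Small CV.* As $s\to0$, we have $(\sqrt{\varphi_s/\varphi}-1)/s\to-v/4$ in $L^2(\varphi)$. Hence $\int\sqrt{\varphi\varphi_s}=1-s^2/32+o(s^2)$, and $1-f_{\rm eff}\sim\frac9{16}s^2$.

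For the lower bound, take $y=sF^\perp$ with $F$ a fixed smooth function of compact support. We have $x=g+\frac s2(g^2-1)+O(s^2)$ in every $L^q$. By Gaussian integration by parts, the first average in Eq. 10 is $1-s\,\mathbb EF'''(g)+O(s^2)$. The allowed load is

$$\langle y'\rangle-\langle y'^2\rangle-\tfrac12\gamma^2+O(s^3)=s^2\Big[-\tfrac32\mathbb EF''-\operatorname{Var}F'-\tfrac12\big(\operatorname{Var}F-(\mathbb EF')^2\big)\Big]+O(s^3),$$

where the averages on the right are Gaussian. For $F=-\frac3{10}g^2$, the bracket equals $\frac9{20}$. Smooth cutoffs of $-\frac3{10}g^2+\eta g^3$, with $\eta>0$ small, bring it arbitrarily close to this value while keeping $\mathbb EF'''>0$.

*Large CV.* Fix $M\ge1$. The event $S=\{r<1/(20M)\}$ has probability tending to one. Let $F$ be a concave, nondecreasing $C^1$ function of $x$, with slope $M$ on $S$ and values in $[0,1/(10\,{\rm CV})]$. Take $y=F^\perp$.

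Then $0\le\langle xF\rangle\le0.1/{\rm CV}^2$ and $\gamma^2\le0.01/{\rm CV}^2$. Put $\ell=1-\langle xF\rangle-\gamma^2/4$. We have $\Delta_0\ge\ell$ everywhere. On $S$ we have $\Delta_0=\ell+M$ and, for large CV, $|x+y/2|\ge0.85/{\rm CV}$. Therefore

$$\Big\langle\frac{(x+y/2)^2}{\Delta_0}\Big\rangle\le\frac{1+\gamma^2/4}\ell-\frac{0.72\Pr(S)}{{\rm CV}^2}\Big(\frac1\ell-\frac1{\ell+M}\Big)\le1-\frac{0.25-o(1)}{{\rm CV}^2}.$$

The allowed load tends to $M/(1+M)$, and $M$ is arbitrary. The resulting $\psi$ is concave, so $h$ is convex.

*Intermediate CV.* The construction in part (a) satisfies strict inequalities that depend continuously on CV. Thus $\alpha_{\rm S}^*$ is bounded away from zero on compact ranges of CV. Together with the two limits, this gives the constant $c$. ∎

## References

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
2. E. Gardner, J. Phys. A **21**, 257 (1988).
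3. F. Schönsberg, Y. Roudi and A. Treves, Phys. Rev. Lett. **126**, 018301 (2021).
4. L. Personnaz, I. Guyon and G. Dreyfus, J. Physique Lett. **46**, L359 (1985).
5. I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).
6. U. Cohen and M. Lengyel, *Dynamical stability for dense patterns in attractor neural networks*, arXiv:2507.10383.
7. U. Cohen, arXiv:2506.21244.
8. N. Brunel and R. Zecchina, arXiv:cond-mat/9402096.
9. S. Betteti, G. Baggio, F. Bullo and S. Zampieri, arXiv:2411.07388.
10. D. Festa, G. Hennequin and M. Lengyel, Adv. Neural Inf. Process. Syst. **27** (2014).
11. L. Goldstein and G. Reinert, Ann. Appl. Probab. **7**, 935 (1997).
12. A. Treves and E. T. Rolls, Network **2**, 371 (1991).
13. K. W. Wachter, Ann. Statist. **8**, 937 (1980).
14. A. Hyvärinen and E. Oja, Signal Process. **64**, 301 (1998).
15. Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).
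16. M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).
17. A. Nica and R. Speicher, Amer. J. Math. **118**, 799 (1996).
18. J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995).
19. A. Saumard, arXiv:1804.03926. The inequality goes back to T. Cacoullos, Ann. Probab. **10**, 799 (1982).
20. J. Batson, D. A. Spielman and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).
21. N. Srivastava and R. Vershynin, Ann. Probab. **41**, 3081 (2013).
22. D. Chafaï and K. Tikhomirov, arXiv:1509.02231.

## Appendix A: A barrier argument for indefinite sums

We prove Lemma 1 by adapting the barrier method [20, 21], with the regularity shifts of [22], to indefinite updates of rank two.

Truncation changes the sum in Lemma 1 by at most $C\eta N$ in norm, for all $\mu$ at once. It changes $\langle U^{\sf T}\tilde QU\rangle$ by $O(\eta)$. It therefore suffices to treat bounded $\xi$ and $\mu=1$, provided that the failure probability is $O(N^{-2})$ and the resulting constant does not depend on the bound on $\xi$.

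Write $Q_i=Q(r_i^1)$. The last $P-1$ columns of $Z_i$ are centered and independent of $r_i^1$. For some $\delta>0$, uniform over all sufficiently fine truncations,

$$\Lambda:=\mathbb E\,Z_i^{\sf T}\tilde Q_iZ_i=\operatorname{diag}\big(\langle U^{\sf T}\tilde QU\rangle,\ \langle\operatorname{tr}\tilde Q\rangle I_{P-1}\big)\succeq\operatorname{diag}\big(4\delta I_2,\ (\alpha+4\delta)I_{P-1}\big).$$

**The process.** Let $\varepsilon=N^{-1/4}$, and start from $A_0=N\operatorname{diag}(\delta I_2,(\alpha+\delta)I_{P-1})$. Then $\operatorname{tr}A_0^{-1}\to\alpha/(\alpha+\delta)<1$. At step $k$, form

$$A_k'=A_{k-1}-(\Lambda-\delta I)+Z_k^{\sf T}Q_kZ_k.$$

If $\lambda_{\min}(A_k')<1/\varepsilon$, put $A_k=A_k'+\varepsilon^{-1}I$, and call this a shift. Otherwise put $A_k=A_k'$. We show that $A_k\succeq\varepsilon^{-1}I$ and $\operatorname{tr}A_k^{-1}\le1$ throughout. The process is stopped if either property, or Eq. 16 below, fails.

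**One step.** Put $B=(A_{k-1}-\Lambda+\delta I)^{-1}$, $\phi=\operatorname{tr}B$ and $s_k=\operatorname{tr}B^2$. Since $\Lambda$ is bounded, we have $0\prec B\preceq2\varepsilon I$, $\phi\le1+O(\varepsilon)$ and $s_k\le3\varepsilon$. The resolvent identity gives

$$\phi=\operatorname{tr}A_{k-1}^{-1}+\operatorname{tr}\big[(\Lambda-\delta I)B^2\big]+O(\varepsilon s_k).\tag{15}$$

Let $\Sigma=Z_kBZ_k^{\sf T}$. Apply Hanson–Wright to the last $P-1$ columns of $Z_k$. By Cauchy–Schwarz, the first two columns then change $\Sigma$ by only $O(\sqrt\varepsilon)$. Similarly, $\|Z_kB^2Z_k^{\sf T}\|/s_k$ has uniformly exponential conditional tails. Thus, with conditional probability at least $1-N^{-4}$,

$$\|\Sigma-\phi I_2\|\le\varepsilon^{1/4},\qquad\|Z_kB^2Z_k^{\sf T}\|\le s_k\ln^2N.\tag{16}$$

On this event, $A_k'\succeq(1-(1-\delta_0)\|\Sigma\|)B^{-1}\succ0$. The Woodbury identity gives

$$\operatorname{tr}A_k'^{-1}=\phi-\operatorname{tr}\big[Q_k(I+\Sigma Q_k)^{-1}Z_kB^2Z_k^{\sf T}\big].$$

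With $\phi_1=\min(\phi,1)$, we have $Q_k(I+\Sigma Q_k)^{-1}=Q_k(I+\phi_1Q_k)^{-1}+O(\varepsilon^{1/4})$. Moreover $Q_k(I+\phi_1Q_k)^{-1}\succeq\tilde Q_k$, because $q/(1+\phi_1q)$ decreases in $\phi_1$. Combining this with Eq. 15, for large $N$,

$$\operatorname{tr}A_k'^{-1}-\operatorname{tr}A_{k-1}^{-1}\le\chi_k-\frac{\delta s_k}2,\qquad\chi_k=\operatorname{tr}\big[(\Lambda-Z_k^{\sf T}\tilde Q_kZ_k)B^2\big].\tag{17}$$

**Summing the steps.** Given the past, $\chi_k/s_k$ is centered and uniformly sub-exponential. Take $\lambda=\varepsilon^{-1/2}$, so that $\lambda s_k\le3\sqrt\varepsilon$. Then

$$\mathbb E\big[e^{\lambda\chi_k}\mid\text{past}\big]\le e^{C\lambda^2s_k^2}\le e^{\lambda\delta s_k/2}.$$

By the maximal inequality for nonnegative supermartingales, all partial sums of $\chi_k-\delta s_k/2$ stay below $\delta/(2(\alpha+\delta))$, except with probability $e^{-c\lambda}$. Together with Eq. 17, this keeps $\operatorname{tr}A_k^{-1}$ below one. The shifts maintain $A_k\succeq\varepsilon^{-1}I$. So the process reaches step $N$ with probability $1-O(N^{-2})$.

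Each shift lowers the trace of the inverse by at least $\varepsilon/2$, and that trace stays positive. There are thus at most $2/\varepsilon$ shifts, of total size at most $2\sqrt N$. Finally, $A_N\succ0$ gives

$$\sum_kZ_k^{\sf T}Q_kZ_k\succeq N(\Lambda-\delta I)-A_0-2\sqrt N\,I\succeq\delta NI.\qquad∎$$

## Appendix B: Remaining cases of Theorem 1

### Unbounded gain

Let $S=\{i:d(r_i^\mu)>K_0\}$. We first show that, for large $K_0$, w.h.p.

$$\|W_{SS}-b_NI\|\le b_N/10\tag{18}$$

for a scalar $b_N\in[b_0,1]$, where $b_0>0$ is a constant.

Apply Lemma 1 with $\xi_0=(1,0)^{\sf T}$ and $Q=\operatorname{diag}(q\,1_{\{d\le K_1\}},0)$, for large fixed $q$ and $K_1$. Together with Bai–Yin, it gives $cNI\preceq\tilde X_{S^c}^{\sf T}\tilde X_{S^c}\preceq CNI$, uniformly in $K_0\ge K_1$. Subscripts here select rows. Thus $B=T(R_{S^c}^{\sf T}R_{S^c})^{-1}T^{\sf T}$ has norm at most $C/N$, and its trace $t_N$ lies in $[c,C]$. The Woodbury identity gives

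$$W_{SS}=\tilde Y_SB\tilde X_S^{\sf T}\big(I+\tilde X_SB\tilde X_S^{\sf T}\big)^{-1}.$$

Fix $\eta>0$ and the corresponding truncation. For large $K_0$, the constant column and the column of pattern $\mu$ in $\tilde X_S$ and $\tilde Y_S$ have norm at most $\eta\sqrt N$ w.h.p. Given $\mathbf r^\mu$, the other columns are independent of $B$.

Discard the two special columns and truncate the others, at a cost $O(\eta)$. For fixed unit vectors $\mathbf a,\mathbf a'$, both bilinear forms $\mathbf a^{\sf T}\tilde Y_SB\tilde X_S^{\sf T}\mathbf a'$ and $\mathbf a^{\sf T}\tilde X_SB\tilde X_S^{\sf T}\mathbf a'$ then have mean $t_N\mathbf a^{\sf T}\mathbf a'+O(1/N)$. By Hanson–Wright, they deviate by $\eta$ with probability at most $Ce^{-c_\eta N}$. A union bound over pairs from a $1/4$-net of size $9^{|S|}$ succeeds once $K_0$ is large, since $|S|/N$ is then small. Both matrices therefore equal $t_NI+O(\eta)$. For small $\eta$, this proves Eq. 18 with $b_N=t_N/(1+t_N)$.

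Next, let $\Omega=\{|z|>L,\ \pi/6<\arg z<\pi/3\}$. Let $E$ be any positive diagonal matrix with $E_{ii}\ge1/K_0$ for $i\notin S$. We claim that, for large $L$,

$$\|(zE-W)^{-1}\|\le10/b_0\qquad\text{on }\Omega.\tag{19}$$

Suppose that a complex unit vector $\mathbf a$ satisfies $\|(zE-W)\mathbf a\|\le b_0/10$. Then $\|\mathbf a_{S^c}\|\le CK_0/L$. For large $L$, Eq. 18 gives $|\mathbf a^*W\mathbf a-b_N|\le b_N/5$. But $z\,\mathbf a^*E\mathbf a$ lies on the ray through $z$, at distance at least $b_N/2$ from $b_N$. Hence $|\mathbf a^*(zE-W)\mathbf a|\ge3b_N/10$, a contradiction. This proves Eq. 19.

Let $d_K=\min(d,K)$ and $D_K=\operatorname{diag}d_K(\mathbf r^\mu)$. Eq. 19 applies to both $E=D_\mu^{-1}$ and $E=D_K^{-1}$, which differ by at most $1/K$ in norm. We also have

$$z(z-E^{-1}W)^{-1}=I+(zE-W)^{-1}W.$$

So on $\Omega$, the resolvents of $D_\mu W$ and $D_KW$ are bounded and differ by $O(1/K)$. By Lemma 2 and Vitali's theorem, the normalized trace of the second converges on $\Omega$ to the Cauchy transform of $\nu_{d_K}$.

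For $K'>K$, the matrix $\Pi(D_{K'}-D_K)\Pi$ is positive semidefinite and has asymptotic relative rank at most $\Pr(d>K)$. The laws $\nu_{d_K}$ therefore increase stochastically to a probability law $\nu$. By Lemma 3 their right edges are at least $\alpha K$, so $\nu$ has unbounded support. Lemma 4 now applies to $D_\mu W$ with $z_0=2$. This proves (a), and hence also (b). ∎

### No self-couplings

Let the gain be bounded, and write $D=D_\mu$. Split the rows into a fixed number of groups, each of relative size below $1-\alpha$. Apply the lower bound of Methods 1 to the complement of each group. This shows that w.h.p. $\tilde X^{\sf T}\tilde X\succeq cNI$ remains true after deleting any one row. Rows have norm $O(\sqrt N)$, so $\max_i\Pi_{ii}\le1-c$. Hence $\|\Gamma\|\le C$.

Use the notation of Lemma 2, with $\Pi'=X'X'^\dagger$ and $H_i=\sum_{j\ne i}\mathbf x_j\mathbf x_j^{\sf T}$. Then

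$$W'_{ii}=\frac{(\mathbf x_i+\mathbf y_i)^{\sf T}H_i^{-1}\mathbf x_i}{1+\mathbf x_i^{\sf T}H_i^{-1}\mathbf x_i},\qquad\Pi'_{ii}=\frac{\mathbf x_i^{\sf T}H_i^{-1}\mathbf x_i}{1+\mathbf x_i^{\sf T}H_i^{-1}\mathbf x_i}.$$

As before, both forms equal $\operatorname{tr}(X'^{\sf T}X')^{-1}+o(1)$ in probability. Since $\sum_i\Pi'_{ii}=P-1$, both entries tend to $\alpha$. The differences $W-W'$ and $\Pi-\Pi'$ have bounded rank and norm. It follows that $\|\Gamma-\frac\alpha{1-\alpha}I\|_{\rm F}^2=o(N)$.

In normalized traces of powers, we may thus replace $W^0$ by

$$\hat W=\frac{W_1-\alpha I}{1-\alpha},\qquad W_1=(1-\alpha)W+\alpha\Pi.$$

The matrix $W_1$ has the form of $W$, with $(1-\alpha)y$ in place of $y$ and a different $m$. For $z>0$, put $d_z=d/((1-\alpha)z+\alpha d)$, and let $D_z$ be the corresponding diagonal matrix. Then

$$z-D\hat W=\Big(z+\frac\alpha{1-\alpha}D\Big)(I-D_zW_1).$$

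For large $z$, expand the normalized log-determinant of the last factor in traces of powers. By Lemma 2, its limit is unchanged when $W_1$ is replaced by $\Pi$. Hence $DW^0$ has the same limiting moments as $D(\Pi-\alpha I)/(1-\alpha)$. The latter matrix is similar to a symmetric one. By Sylvester's law of inertia, the number of its eigenvalues above $z>0$ equals the number of eigenvalues of $\Pi D_z\Pi$ above one.

Now apply Lemma 3 to $d_z$, for which $\beta=(1-\alpha)z+\alpha$.

- If $\alpha<1-f_{\rm eff}$, then $\lambda_{d_z}>1$ whenever $0<z<1-\kappa^*/(1-\alpha)$. This range is nonempty, because $\kappa^*<1-\alpha$.
- If $\alpha\ge1-f_{\rm eff}$, then $\lambda_{d_1}>1$. Since $d_z\ge d_1/z$ for $z\ge1$, we still have $\lambda_{d_z}>1$ for some $z>1$.

In each case, the limiting real spectrum has positive mass on $[z,\infty)$. Lemma 4, with $z_0$ just below $z$, completes the proof. ∎
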